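# Optimal Monotone Residuals for Regression Models with Discrete Outcomes and a Continuous Covariate

Claude

*Autonomous unpublished manuscript*

## Abstract

Standard residuals for discrete outcomes miss their null distribution by an amount of order $m^{-1/2}$ under the true model, where $m$ is the number of binomial trials or the size of the Poisson mean. We determine how much of this error is unavoidable when the mean has a smooth density across observations, which we call the design. The residuals we consider use no simulated noise and are monotone in the outcome and in the mean.

For binomial outcomes, we construct one such residual, independent of the design, whose distribution function equals $s$ exactly for every polynomial design of degree $d$ whenever $(d+1)^2\log[1/\{s(1-s)\}]\le cm$. Its error is $O(m^{-\alpha-1/2})$ for $\alpha$-Hölder designs and $O\{\exp(-cm^{1/3})\}$ for analytic designs. No monotone residual improves on these three statements except in the constants. In particular, the number of trials needed to make $n$ residuals indistinguishable from a uniform sample, over a ball of analytic designs, has order $(\log n)^3$. We also find the optimal rates for Poisson and negative binomial outcomes when the design has $\alpha$ continuous derivatives.

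These results use the true coefficients. For logistic and log-linear Poisson models with bounded covariates, we obtain the root-$n$ limit of the residual distribution function with estimated coefficients when $n=o(m^{2\alpha+1})$.

## 1. Introduction

An analyst who fits a regression model to insurance claim counts will usually inspect its residuals before trusting it. The inspection is meaningful only if residuals from a correct model have a known distribution, in the whole portfolio and in each group of policyholders. For continuous outcomes, the residuals of Cox and Snell (1968) are uniform given the covariates and meet this requirement. For discrete outcomes, no function of the outcome and its covariates is conditionally uniform.

The classical response is to look for a transformation that comes close. Pearson, deviance, Anscombe and adjusted deviance residuals all belong to this tradition (Anscombe, 1961; Pierce and Schafer, 1986). Their accuracy depends on a discreteness level $m$, such as the number of trials, and does not improve with the sample size $n$. Dunn and Smyth (1996) obtain exact uniformity by adding noise. Czado et al. (2009) and Kheifets and Velasco (2017) average that noise out, which gives a curve in place of individual residuals.

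Yang (2021) noticed that a continuous covariate offers another route. As the covariate varies, the attainable values of the conditional distribution function pass through each level $s$. Averaging locally around these crossings gives a quasi-empirical residual distribution function with the correct limit. The method needs a bandwidth, converges more slowly than $n^{-1/2}$, and provides no residuals to plot against predictors. The double probability integral transform (Yang, 2024; see also Resin et al., 2026) does provide residuals. It is calibrated to the pooled distribution of the covariates, which does not ensure uniformity within subpopulations.

How good can a noise-free residual be, once a continuous covariate is available? This is the classical transformation problem posed under Yang's assumption, and we solve it up to constants.

The closest earlier results concern confidence limits. Edgeworth expansions split the coverage error into a systematic part and a lattice oscillation (Brown et al., 2002, 2003). Cai (2005) removes the systematic terms of orders $m^{-1/2}$ and $m^{-1}$, and averaging against a smooth weight, in the sense of Woodroofe (1986), damps the oscillation. Such expansions have a fixed order and apply away from the boundary of the parameter space. Garthwaite et al. (2021) choose binomial limits whose average coverage between consecutive jumps is nominal, and establish their properties for up to 200 trials and a range of levels. Our first step adapts their idea of local balance. Exact coverage over a linear space of covariate weights is also the aim of Gibbs et al. (2025), who attain it in conformal prediction by randomization.

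This paper makes four contributions. First, we give a general construction that reduces the error of a monotone residual to the error of a smoothing operator applied to the design. It applies to binomial, Poisson, negative binomial and proportional odds models. Second, the binomial residual is exactly uniform over a large space of designs, apart from its extreme tails, even when the success probabilities extend to 0 and 1. Third, we prove matching lower bounds over all monotone residuals for the three count families. To our knowledge, neither the exactness result nor the optimal rates were known. Lastly, we derive root-$n$ goodness-of-fit theory for large $m$ that needs neither noise nor a bandwidth.

Section 2 contains the construction and its optimality. Section 3 applies it to model assessment, and Section 4 concludes. Regularity conditions and the remaining proofs are in the Appendices.

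## 2. Methodology

### 2.1 What Should Count as a Residual?

Let $Y$ take integer values $0\le k\le N$, where $N\le\infty$. Its conditional law depends on the covariates through an index $\mu\in I=(0,N)$, which is the mean in the count models. Write
$$F_k(\mu)=P(Y\le k\mid\mu),\qquad p_k=F_k-F_{k-1},\qquad F_{-1}=0.$$
We assume that $p_k>0$. For $0\le k<N$, we assume that $F_k$ decreases from 1 to 0 on $I$ with a continuous negative derivative.

**Definition 2.1.** A *residual* is a function $r(k,\mu)\in[0,1]$ that is nondecreasing in $k$ and nonincreasing in $\mu$.

This includes Cox–Snell and mid-$P$ residuals. It also includes Pearson, deviance and Anscombe residuals after applying the normal distribution function $\Phi$. Monotonicity says that a large residual signals an outcome that is large for its mean. It also excludes disguised randomization, such as using remote decimal digits of $\mu$ as noise.

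Let $m\ge1$ equal $N$ when $N$ is finite, and let it be an exposure otherwise. The *design* is the density $f$ of $\mu/m$. Under the correctly specified model, define
$$U_r(s;f)=P\{r(Y,\mu)\le s\},\qquad D(r,f)=\sup_{0<s<1}|U_r(s;f)-s|.$$
Given $\mu$, any residual has an atom of size at least $\max_kp_k(\mu)$. For binomial and Poisson outcomes, an error of smaller order than $m^{-1/2}$ must therefore come from cancellation across values of $\mu$.

### 2.2 Construction of the Residual

Let $G$ be the logistic distribution function. We index levels by $x$, with $s=G(x)$, so that $G'(x)=s(1-s)$.

For $0\le k<N$, let $\mu_k(x)$ solve $F_k(\mu)=s$. These are the points at which the Cox–Snell residual is exact at level $s$ (Yang, 2021, Lemma 2.1). Put $\mu_{-1}=0$, and put $\mu_N=N$ if $N$ is finite. Up to endpoints, the intervals
$$J_k(x)=(\mu_{k-1}(x),\mu_k(x))$$
partition $I$, and $F_{k-1}<s<F_k$ on $J_k(x)$. We begin by balancing the error on each of them.

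**Lemma 2.1.** *There is a unique $t_k(x)\in J_k(x)$ such that*
$$\int_{\mu_{k-1}}^{t_k}(F_{k-1}-s)\,d\mu+\int_{t_k}^{\mu_k}(F_k-s)\,d\mu=0.\tag{1}$$
*The map $t_k$ is a decreasing bijection from $\mathbb R$ onto $I$, and*
$$t_k'(x)=-G'(x)\,|J_k(x)|/p_k(t_k(x)).\tag{2}$$

*Proof.* The left side of (1) has derivative $-p_k(t_k)$ in $t_k$ and changes sign over $J_k$. Its derivative in $x$ is $-G'(x)|J_k|$, because the integrands vanish at the endpoints that move. This gives existence, uniqueness and (2).

Let $x\to-\infty$. For $k\ge1$ we have $t_k>\mu_{k-1}\to N$. For $k=0$, equation (1) reads $st_0=\int_{t_0}^{\mu_0}(F_0-s)$. If $t_0$ had a limit below $N$, the left side would tend to zero and the right side would not. The case $x\to\infty$ is symmetric. ∎

Let $\rho_k$ be the inverse of $t_k$. Then $F_{k-1}<G(\rho_k)<F_k$, so $G\{\rho_k(\mu)\}$ is a residual. We improve it by letting the level vary slightly with $\mu$. For a function $\tau$ on $I$, define the relative conditional error
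$$e_{x,\tau}(\mu)=\frac1{G'(x)}\Big[\sum_kp_k(\mu)\,1\{\rho_k(\mu)\le x+\tau(\mu)\}-G(x)\Big].\tag{3}$$
We will choose $\tau$ to remove the slowly varying part of this error.

That part is extracted by a smoothing operator that uses only values inside $I$. Fix a smooth even function $\chi$ equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. Let $\kappa$ be the even Schwartz function with
$$\int\kappa(y)\cos(\xi y)\,dy=\chi(\xi)\cosh\xi,$$
and let $\psi$ be a smooth density with compact support in $(0,1)$. For a scale $M\ge1$, put $\omega=\sqrt{M/N}$ and
$$h(y)=\begin{cases}N\{1-\cos^2(\omega y)/\cosh^2\omega\},&N<\infty,\\ M(1+y^2),&N=\infty.\end{cases}$$
With the convention $1/\infty=0$, define
$$S_Mg(\mu)=\chi(\omega)\int\kappa(y)\int_0^1g\{\mu+h(y)(u-\mu/N)\}\,\psi(u)\,du\,dy.\tag{4}$$
This extrapolates averages of width $h$ to width zero, in the manner of the one-sided kernel of Stein (1970, Chapter VI). Write $S_M^*$ for the adjoint operator.

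At each level $x$, we solve
$$\tau=S_M^*(\tau-e_{x,\tau})\tag{5}$$
by iteration from $\tau=0$, and call the solution $\tau_x$. The proposed residual is
$$r^*(k,\mu)=G(x),\qquad\text{where }x\text{ solves }x+\tau_x(\mu)=\rho_k(\mu).\tag{6}$$

The difficulty is that the corrections must preserve monotonicity in $\mu$ and must not cross as $x$ varies. Assumption A.1 in Appendix A is enough for both. It involves a constant $A$, a spread $\sigma(\mu)$ of the conditional distribution, and a bound $\Delta(x)$ on the lengths $|J_k(x)|$.

**Theorem 2.1.** *Under Assumption A.1, there are $\epsilon>0$ and $C$, depending only on $A$, for which the following holds with $M=\Delta(x)/\epsilon^2$. The iteration for (5) converges, and (6) defines a residual. For each $s$ there is a bounded function $R_s$ such that, for every density $g$ of $\mu$,*
$$P\{r^*(Y,\mu)\le s\}-s=s(1-s)\int_I(g-S_Mg)\,R_s\,d\mu.\tag{7}$$
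*For every positive Lipschitz function $\phi$ with $M|\phi'|\le4\phi$,*
$$\int_I\phi\,|R_s|\,d\mu\le C\int_I\phi\,\frac{M}{M+\sigma}\,d\mu.\tag{8}$$

The scale $M$ depends on the family and the level. It does not depend on the design, its smoothness, or the sample size.

### 2.3 Examples

Write $L(s)=\log[1/\{s(1-s)\}]$, and let $V(\mu)$ be the conditional variance in the count models. In the proportional odds model, $F_k=G(\xi_k-\eta)$ for thresholds $\xi_0<\dots<\xi_{m-1}$ and linear predictor $\eta$. There we take $\mu=mG(\eta)$.

**Lemma 2.2.** *Assumption A.1 holds for the following families. The constants are absolute, apart from dependence on $a$ or $B$.*

| Family | $\sigma(\mu)$ | $\Delta(x)$ |
|---|---|---|
| Binomial or Poisson | $\sqrt{1+V}$ | $CL(s)$ |
| Negative binomial with known size $a>0$ | $\sqrt{1+V}$ | $Cs^{-1/a}$ |
| Proportional odds, with every category probability at $\eta=0$ at most $B/m$, $B\ge1$ | $1+\mu(1-\mu/m)$ | $4B/\{s(1-s)\}$ |

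When $N=m$, the operator $S_M$ reproduces polynomials of degree $d$ if $4(d+1)^2M\le m$ (Lemma B.1). The right side of (7) then vanishes. In the ordinal model, for example, $U_{r^*}(s;f)=s$ for every polynomial design of degree $d$ with $(d+1)^2\le cm\,s(1-s)$. The thresholds need not be regularly spaced.

### 2.4 Asymptotics

For $\alpha>0$, let $j=\lceil\alpha\rceil-1$. The Hölder norm $\|f\|_\alpha$ on $[0,1]$ is $\sum_{i\le j}\sup|f^{(i)}|$ plus the Hölder constant of $f^{(j)}$ with exponent $\alpha-j$. For $R>1/2$ and $B>1$, let $\mathcal A(R,B)$ be the densities on $[0,1]$ that extend analytically to the disc $|z-1/2|<R$ with modulus at most $B$.

**Theorem 2.2.** *For binomial outcomes with $m\ge1$ trials, the single residual $r^*$ has the following properties.*

1. *There is an absolute $c>0$ such that $U_{r^*}(s;f)=s$ whenever $f$ is a polynomial density of degree at most $d$ and $(d+1)^2L(s)\le cm$.*
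2. *For every $\alpha>0$, $\;D(r^*,f)\le C_\alpha\|f\|_\alpha\,m^{-\alpha-1/2}$.*
3. *For $f\in\mathcal A(R,B)$, the law of $r^*(Y,\mu)$ is within $C\exp(-cm^{1/3})$ of the uniform law in total variation. Here $c,C>0$ depend only on $R$ and $B$.*

Each part is optimal.

**Theorem 2.3.** *Let $r$ be any residual for binomial outcomes with $m\ge1$ trials.*

1. *Suppose $d\ge1$ and, at some level $s$, $U_r(s;f)=s$ for all polynomial densities of degree at most $d$. Then $d^2L(s)\le Cm$ for an absolute $C$.*
2. *For $\alpha>0$ and $B>1$, $\;\sup_{\|f\|_\alpha\le B}D(r,f)\ge c_{\alpha,B}\,m^{-\alpha-1/2}$.*
3. *$\sup_{f\in\mathcal A(R,B)}D(r,f)\ge\exp(-C_{R,B}\,m^{1/3})$.*

The exponent $1/3$ reflects a balance between two errors. Exactness up to degree $d$ leaves an error $e^{-cd}$ for an analytic design, and it must fail in tails of probability about $e^{-Cm/d^2}$. The exponents match when $d$ has order $m^{1/3}$.

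For unbounded counts, $r^*$ does not depend on $m$ either.

**Theorem 2.4.** *Let $m\ge1$, let $\alpha\ge1$ be an integer, and let $f$ have $\alpha$ continuous derivatives on $(0,\infty)$. For Poisson outcomes,*
$$D(r^*,f)\le C_\alpha\,m^{-\alpha-1/2}\int_0^\infty|f^{(\alpha)}(z)|\,z^{-1/2}dz.$$
*For negative binomial outcomes with known size $a$,*
$$D(r^*,f)\le C_{\alpha,a}\,m^{-\min(\alpha+1,\,a)}\Big\{1+\int_0^\infty|f^{(\alpha)}(z)|\,z^{-1}dz\Big\}.$$
*Both rates are optimal. For $B$ large enough in terms of $\alpha$, every residual has error at least a constant multiple of the stated power of $m$ for some such $f$ supported in $[1,4]$ with $|f^{(\alpha)}|\le B$.*

In the Poisson simulations of Yang (2021, Section 3.1), $m=e^{\beta_0}$ and the design is a mixture of two lognormal densities. There the error of $r^*$ decays faster than every power of $m$. For negative binomial outcomes, overdispersion imposes a floor of order $m^{-a}$ that smoothness cannot remove.

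## 3. Model Assessment

### 3.1 How Large Must $m$ Be?

Consider $n$ independent and identically distributed binomial observations, with residuals computed at the true coefficients. Let $m$ depend on $n$.

**Corollary 3.1.** *Fix $R$ and $B$. There are $c,C>0$ such that the following hold as $n\to\infty$.*

1. *If $m\ge C(\log n)^3$, the total variation distance between the $n$ residuals $r^*(Y_i,\mu_i)$ and $n$ independent uniform variables tends to zero, uniformly over $\mathcal A(R,B)$.*
2. *If $m\le c(\log n)^3$, then for any sequence of residuals there are designs in $\mathcal A(R,B)$ under which the Kolmogorov–Smirnov test of any fixed level rejects the true model with probability tending to one.*

*Proof.* The distance in the first part is at most $n$ times the bound in Theorem 2.2(3). For the second part, Theorem 2.3(3) gives designs with $D\ge n^{-1/4}$ when $c$ is small, while the sampling error is $O_p(n^{-1/2})$. ∎

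In the first case, every test or plot based on the residuals alone has asymptotically the same null behavior as for continuous outcomes. Over a Hölder ball, the corresponding boundary for the Kolmogorov–Smirnov test is $n\asymp m^{2\alpha+1}$, by the second parts of Theorems 2.2 and 2.3. A residual with error of order $m^{-1/2}$ already fails when $n/m\to\infty$.

### 3.2 Residuals within Subpopulations

Because $r^*$ does not depend on the design, our bounds also hold conditionally. If $\mu/m$ has conditional density $f_W$ given a predictor $W$, then
$$\sup_s|P(r^*\le s\mid W)-s|=D(r^*,f_W).$$
This justifies plotting $r^*$ against $W$ when $m$ is large and the other covariates make $f_W$ smooth.

Exact pooled uniformity can be added by the device of Yang (2024). The distribution function $H=U_{r^*}(\cdot\,;f)$ is continuous, since $r^*(k,\cdot)$ takes each value only once (Appendix B.2). Hence $H(r^*)$ is exactly uniform for every $m$. Since $|H(s)-s|\le D(r^*,f)$, its conditional error is at most $D(r^*,f_W)+D(r^*,f)$.

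Knowing the pooled design does not avoid Theorem 2.3. If that design is uniform, every density $f\le B$ is the design of a subpopulation, namely $\{W=1\}$ with $P(W=1\mid\mu)=f(\mu/m)/B$.

### 3.3 Estimated Coefficients

Consider the binomial model with $\mu=mG(\mathbf X^\top\beta)$ or the Poisson model with $\mu=m\exp(\mathbf X^\top\beta)$. Let $f_\theta$ be the design when the coefficient vector is $\theta$. Let $\hat U(s;\theta)$ be the empirical distribution function of the residuals $r^*$ computed at $\theta$. At the true $\beta$, put
$$v=\operatorname{Var}(Y\mid\mathbf X)/m,\qquad \mathbf u=E(\sqrt v\,\mathbf X),\qquad \mathcal I=E(v\mathbf X\mathbf X^\top).$$

**Theorem 3.1.** *Suppose the model is correct and the observations are independent and identically distributed. Suppose $\mathbf X$ has a fixed distribution with bounded support and includes an intercept, and $\mathcal I$ is nonsingular. For an integer $\alpha\ge1$, let $f_\theta$ have $\alpha$ continuous derivatives on $\mathbb R$, bounded uniformly for $\theta$ near $\beta$. Let $n\to\infty$ with $n=o(m^{2\alpha+1})$, and let $\hat\beta$ be the maximum likelihood estimator. Then $\sqrt n\{\hat U(s;\hat\beta)-s\}$ converges weakly in $\ell^\infty(0,1)$ to a centered Gaussian process with covariance*
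$$\min(s,t)-st-(\mathbf u^\top\mathcal I^{-1}\mathbf u)\,\Phi'(z_s)\Phi'(z_t),\qquad z_s=\Phi^{-1}(s).$$

The limit has the form found by Durbin (1973) for continuous data. It depends on the model through one estimable scalar, so it gives critical values for goodness-of-fit tests and bands for P-P plots.

## 4. Conclusions

With a smooth design, the $m^{-1/2}$ error of standard residuals can be reduced by any power of $m$ for binomial and Poisson outcomes, without noise and without losing monotonicity. We identified the best possible rates and constructed, for each count family, one residual that attains them all.

The results have limitations. First, the upper bounds are informative only when $m$ is large. For fixed $m$, including binary outcomes, Theorem 2.3 shows that no monotone residual is uniform in all smooth subpopulations, so curve-based tools such as that of Yang (2021) remain useful. Second, we have not computed the constants or carried out a numerical study. Lastly, the total variation statements assume known coefficients. With estimated coefficients, we have proved only the weak convergence in Theorem 3.1.

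## Appendix A. Regularity Conditions

**Assumption A.1.** There are a constant $A\ge1$ and continuously differentiable functions $\sigma(\mu)\ge1$ and $\Delta(x)\ge1$, with $|\sigma'|\le A$ and $|\Delta'|\le A\Delta$, such that for all $k$ and $s=G(x)$:

- (a) $|J_k(x)|\le\Delta(x)$;
- (b) $\partial_\mu\operatorname{logit}F_k(\mu)\le-1/\{A\sigma(\mu)\}$ if $k<N$;
- (c) $p_k(\mu)\le s(1-s)\Delta(x)/\sigma(\mu)$ if $\mu\in J_k(x)$ and $\sigma(\mu)\ge\Delta(x)$.

We repeatedly use the inequality $e^{-|z|}\le G'(x+z)/G'(x)\le e^{|z|}$.

**Proof of Lemma 2.2.** The count families have $V=\mu+\gamma\mu^2$, with $\gamma=-1/m$, $0$ or $1/a$. The bounds on $\sigma'$ and $\Delta'$ follow by differentiation.

*Condition (b).* Since $\partial_\mu p_k=(k-\mu)p_k/V$,
$$-VF_k'=E[(\mu-Y)1(Y\le k)]=F_k(1-F_k)\{E(Y\mid Y>k)-E(Y\mid Y\le k)\}.$$
The last factor is at least 1. The middle expression is the value at $u=F_k$ of $u\mapsto\int_0^u\{\mu-F^{-1}(t)\}dt$, where $F^{-1}$ is the quantile function of $Y$. This function is concave, vanishes at 0 and 1, and has maximum $E|Y-\mu|/2$. Hence
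$$-\partial_\mu\operatorname{logit}F_k\ge\max(1,E|Y-\mu|/2)/V.$$
Also $E(Y-\mu)^4=V+(3+6\gamma)V^2$. Hölder's inequality therefore gives $E|Y-\mu|\ge c\sqrt V$ when $V\ge1$, and (b) follows.

*Condition (c).* We prove the stronger statement
$$p_k(\mu)\le s(1-s)\,\delta/\sigma(\mu)\quad\text{if }\mu\in J_k(x)\text{ and }\sigma(\mu)\ge\delta.\tag{9}$$
Here $\delta=C_1\sqrt L$ for binomial and Poisson outcomes, $\delta=C_1s^{-1/a}$ for negative binomial outcomes, and $C_1$ is large. Suppose that $p_j\ge cp_k$ for $|j-k|\le l$. Then $s>F_{k-1}\ge clp_k$ and $1-s>1-F_k\ge clp_k$, so $p_k\le Cs(1-s)/l$. It remains to find a suitable integer $l$.

For binomial and Poisson outcomes, $P(Y\le k)$ and $P(Y\ge k)$ both exceed $e^{-L}$. Bernstein's inequality gives $|k-\mu|\le\sqrt{2VL}+2L/3$. Take $l=\lfloor\sigma/\sqrt L\rfloor$. If $C_1$ is large, then $|j-\mu|+1\le C\sigma\sqrt L\le V/2$ for $|j-k|\le l$. For the binomial,
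$$\frac{p_{j+1}}{p_j}=\frac{\mu}{j+1}\cdot\frac{m-j}{m-\mu},$$
and for the Poisson the second factor is absent. Thus $|\log(p_{j+1}/p_j)|\le C\sqrt L/\sigma$ on this range, and $p_j\ge cp_k$.

For the negative binomial, $\sigma\asymp\mu$ when $\mu\ge1$, and
$$p_j\asymp(j+1)^{a-1}\mu^{-a}\{\mu/(\mu+a)\}^j.$$
Hence $s<F_k\le C\{(k+1)/\mu\}^a$. If $C_1$ is large, $l=\lfloor\min(k,\mu)/2\rfloor$ is at least $c\sigma s^{1/a}$. The display also gives $p_j\ge cp_k$ for $|j-k|\le l$. This proves (9).

*Condition (a).* Suppose some $\mu\in J_k$ has $\sigma(\mu)\ge C_2\delta$, where $C_2\ge1$. Put $l=\min\{|J_k|/2,\sigma(\mu)\}$. Then $J_k$ contains an interval of length $l$ with endpoint $\mu$, on which $\sigma\le C\sigma(\mu)$. By (b),
$$F_k(\mu)\ge G\{x+cl/\sigma(\mu)\}\quad\text{or}\quad F_{k-1}(\mu)\le G\{x-cl/\sigma(\mu)\}.$$
In either case $p_k(\mu)\ge cs(1-s)l/\sigma(\mu)$, so (9) gives $l\le C\delta$. For large $C_2$, this forces $|J_k|\le2C\delta$.

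Otherwise $J_k\subset\{\sigma<C_2\delta\}$. This set has length $O(\delta^2)$ for binomial and Poisson outcomes, and $O(\delta)$ for negative binomial outcomes. Taking the constant in $\Delta$ large gives (a) and (c).

*Proportional odds.* Here $\partial_\mu\operatorname{logit}F_k=-1/(\sigma-1)$, which gives (b). Since $\mu_k(x)=mG(\xi_k-x)$, we have $|J_k|\le Be^{|x|}\le\Delta/4$. If $\mu\in J_k$ and $\sigma(\mu)\ge\Delta$, then $\sigma-1\ge\sigma(\mu)/2$ on $J_k$. In particular $0<k<m$. The logits of $F_{k-1}(\mu)$ and $F_k(\mu)$ enclose $x$ and differ by at most $\Delta/\{2\sigma(\mu)\}\le1/2$. This gives (c). ∎

## Appendix B. Proofs of the Theoretical Results

### B.1 The smoothing operator

Put $W_v(\mu)=M^{-1}(1+|\mu-v|/M)^{-4}$.

**Lemma B.1.** *The operators $S_M$ and $M\partial_MS_M$ have smooth kernels $K(\mu,v)$ on $I\times I$ that satisfy*
$$|\partial_\mu^i\partial_v^jK(\mu,v)|\le CM^{-i-j}W_v(\mu),\qquad i,j\in\{0,1\},\tag{10}$$
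*with $C$ independent of $M$ and $N$. In addition:*

1. *If $N=m$ and $4(d+1)^2M\le m$, then $S_M$ fixes every polynomial of degree at most $d$.*
2. *If $N=m$ and $g=m^{-1}f(\cdot/m)$, then $|g-S_Mg|\le C_\alpha m^{-1}\|f\|_\alpha(M/m)^\alpha$.*
3. *If $N=\infty$ and $g$ has $\alpha\ge1$ continuous derivatives, then $|g-S_Mg|(\mu)\le C_\alpha M^\alpha\int_IW_v(\mu)|g^{(\alpha)}(v)|\,dv$.*

*Proof.* The operator vanishes for $\omega\ge2$. For $\omega\le2$,
$$cM\le h(y)\le\min\{N,M(1+y^2)\},\qquad|M\partial_Mh(y)|\le M(1+y^2).$$
For finite $N$, these bounds follow from $h=N(\sinh^2\omega+\sin^2\omega y)/\cosh^2\omega$ and differentiation. The argument of $g$ in (4) lies in $I$ and within $h$ of $\mu$. The kernel of $S_M$ is
$$\chi(\omega)\int\frac{\kappa(y)}{h(y)}\,\psi\Big(\frac{v-\mu}{h(y)}+\frac\mu N\Big)dy.$$
The integrand vanishes unless $|v-\mu|\le h(y)\le M(1+y^2)$. Each derivative in $\mu$ or $v$ costs a factor $C/M$, and $M\partial_M$ costs a factor $C(1+y^2)$. The rapid decay of $\kappa$ gives (10).

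Integration against $\kappa$ evaluates $\cos(\xi y)$ at $y=\sqrt{-1}$ when $|\xi|\le1$. Differentiating at $\xi=0$ shows that it does the same to even polynomials. Since $h(\sqrt{-1})=0$,
$$\int\kappa=1,\qquad\int\kappa h^j=0\quad\text{if }j\ge1\text{ and }2j\omega\le1.$$
This proves part 1.

If $2\lceil\alpha\rceil\omega\le1$, part 2 follows from a Taylor expansion at $\mu$, whose remainder is at most $m^{-1}\|f\|_\alpha(h/m)^\alpha$. Otherwise $M/m\ge c_\alpha$, and it follows from $|S_Mg|\le C\sup|g|$.

For part 3, bound the Taylor remainder by $h^{\alpha-1}\int_\mu^{\mu+h}|g^{(\alpha)}|$ and integrate against $|\kappa|$. ∎

### B.2 Proof of Theorem 2.1

Constants in this proof depend only on $A$, and not on $\epsilon$. At a level $x$, write
$$\Delta=\Delta(x),\qquad M=\Delta/\epsilon^2,\qquad b=\frac M{M+\sigma},\qquad[u]=|u|+M|u'|.$$
The quantity $[u]$ is a function on $I$, and $[u_1u_2]\le[u_1][u_2]$. We have $[b]\le Cb$ and $b(\mu)\le(1+A|\mu-v|/M)b(v)$. Consequently
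$$\int_IW_v\le C,\qquad\int_IW_vb\le Cb(v).\tag{11}$$
Call $\tau\in C^1(I)$ *admissible at $x$* if $[\tau]\le2\epsilon b$. Such functions form a convex set, and they satisfy $|\tau|\le2\epsilon$ and $|\tau'|\le2\epsilon/(\sigma+\Delta)$.

**Step 1: the initial residual.** Let $t=t_k(y)$ and $\Sigma=\sigma(t)+\Delta(y)$. By (a), $\sigma\le A\Sigma$ on $J_k(y)$. By (b),
$$F_k(t)\ge G\Big(y+\frac{\mu_k(y)-t}{A^2\Sigma}\Big),\qquad F_{k-1}(t)\le G\Big(y-\frac{t-\mu_{k-1}(y)}{A^2\Sigma}\Big).$$
These inequalities are trivial for $F_N=1$ and $F_{-1}=0$. Both shifts are at most 1. Subtracting and using (2) gives
$$-\rho_k'(t)=\frac{p_k(t)}{G'(y)|J_k(y)|}\ge\frac c{\sigma(t)+\Delta(y)}.\tag{12}$$

On $J_k=J_k(x)$, the sum in (3) with $\tau=0$ equals $F_{k-1}$ to the left of $t_k$ and $F_k$ to the right. We claim that
$$\int_{J_k}e_{x,0}=0,\qquad\int_{J_k}|e_{x,0}|\le C\int_{J_k}b.\tag{13}$$
The first statement is (1). If $\sigma\ge\Delta$ throughout $J_k$, then (c) gives $|e_{x,0}|\le\Delta/\sigma\le2b$. Otherwise $\sigma\le(1+A)\Delta$ on $J_k$, so $b\ge c$ there. The positive and negative parts of $G'(x)e_{x,0}$ have equal integrals and are bounded by $1-s$ and $s$, respectively. Hence $\int_{J_k}|e_{x,0}|\le4|J_k|$, which proves (13).

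**Step 2: a change of level acts as a Riemann sum.** Let $\tau$ be admissible and put $\ell=x+\tau$. The function $\rho_k-\ell$ runs from $+\infty$ to $-\infty$. At each of its zeros, (12) and $\Delta(\ell)\le C\Delta$ give $|\ell'|\le C\epsilon|\rho_k'|$. For small $\epsilon$, its derivative is therefore negative at every zero. Thus it has a single zero $T_k$, and
$$\{\mu:\rho_k(\mu)\le\ell(\mu)\}=[T_k,N).\tag{14}$$
By (b), $\operatorname{logit}F_k-\ell$ also has a single zero $\nu_k$ for $0\le k<N$. Put $\nu_{-1}=0$, and put $\nu_N=N$ if $N$ is finite. Up to endpoints, the intervals $J_k^*=(\nu_{k-1},\nu_k)$ partition $I$.

Let $y=\ell(T_k)$ and $\zeta=\mu_k(y)-T_k\in(0,C\Delta]$. On $[T_k,T_k+2\zeta]\cap I$, the function $\sigma+\Delta$ is within a constant factor of its value $\Sigma$ at $T_k$. Hence $|\ell-y|\le C\epsilon\zeta/\Sigma$ there. For $k<N$, $\operatorname{logit}F_k$ has slope at most $-c/\Sigma$ on this interval and equals $y$ at $\mu_k(y)$. It follows that
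$$|\nu_k-\mu_k(y)|\le C\epsilon\zeta,$$
and this is trivial for $k=N$. The same argument applies to the left of $T_k$. Therefore
$$T_k\in J_k^*,\qquad|J_k^*|=\{1+O(\epsilon)\}|J_k(y)|\le C\Delta.$$

Now vary $\ell$ in a direction $\eta\in C^1(I)$. By implicit differentiation, $T_k$ moves with velocity $\eta/(\rho_k'-\ell')$, evaluated at $T_k$. For continuous integrable $\phi$, the derivative of $\int_{T_k}^N\phi p_k$ is thus
$$G'(x)\,w_k\,\phi(T_k)\eta(T_k),\qquad w_k=\frac{p_k(T_k)}{G'(x)\{\ell'(T_k)-\rho_k'(T_k)\}}.\tag{15}$$
The equality in (12) and $|y-x|\le2\epsilon$ give $w_k=\{1+O(\epsilon)\}|J_k^*|$. Consequently, for locally Lipschitz $u$ with $\int[u]<\infty$,
$$\Big|\sum_kw_ku(T_k)-\int_Iu\Big|\le C\epsilon\int_I|u|+C\Delta\int_I|u'|\le C\epsilon\int_I[u].\tag{16}$$
Below we integrate (15) along paths and sum over $k$. Applying (16) to $|u|$ justifies the interchange when $N=\infty$.

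**Step 3: solving (5).** Let $K$ satisfy (10), and write $K^*u(v)=\int_IK(\mu,v)u(\mu)d\mu$. On $J_k(x)$, the function $W_v$ varies by a bounded factor. Both $K(\cdot,v)$ and $M\partial_vK(\cdot,v)$ oscillate there by at most $C(\Delta/M)W_v$. Hence (11) and (13) give
$$[K^*e_{x,0}]\le C\epsilon^2b.\tag{17}$$

Let $\tau_0$ and $\tau_1$ be admissible and put $\eta=\tau_1-\tau_0$. Suppose $[\eta]\le\lambda q$, where $\lambda$ is a constant and $q$ is either $b$ or 1. Integrate (15) along the segment from $\tau_0$ to $\tau_1$, and apply (16) to $K(\cdot,v)\eta$ and to $M\partial_vK(\cdot,v)\eta$. By (11),
$$[K^*(e_{x,\tau_1}-e_{x,\tau_0}-\eta)]\le C\epsilon\lambda q.\tag{18}$$
Taking $\tau_0=0$ and $q=b$, and using (17), we find that every admissible $\tau$ satisfies
$$[K^*(e_{x,\tau}-\tau)]\le C\epsilon^2b.\tag{19}$$

Write $\mathcal T_x\tau=S_M^*(\tau-e_{x,\tau})$ and $\|u\|_x=\sup_I[u]$. For small $\epsilon$, (19) shows that $\mathcal T_x$ maps the complete set $\{\tau:[\tau]\le\epsilon b\}$ into itself. By (18) with $q=1$, it has Lipschitz constant at most $1/2$ on the admissible functions. The iteration therefore converges to a fixed point $\tau_x$ with $[\tau_x]\le\epsilon b$.

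**Step 4: the levels do not cross.** Between levels $x$ and $x'$, both $M$ and $b$ change by a factor of at most $e^{A|x-x'|}$. Suppose $e^{2A|x-x'|}\le2$. Then $\tau_x$ is admissible at every intermediate level, and the corresponding norms are comparable.

Hold an admissible $\tau$ fixed. By (15) with $\eta=1$, and since $G''/G'=1-2s$,
$$\begin{aligned}\partial_x(\mathcal T_x\tau)(v)={}&\frac{\Delta'}{\Delta}(M\partial_MS_M)^*(\tau-e_{x,\tau})(v)+(1-2s)S_M^*e_{x,\tau}(v)\\&-\Big\{\sum_kw_kS_M(T_k,v)-\int_IS_M(\mu,v)\,d\mu\Big\}.\end{aligned}$$
Each term has norm at most $C\epsilon$. For the first, use (19). For the second, use (19) and $[S_M^*\tau]\le C\epsilon$. For the third, use (10) and (16). Hence
$$\|\tau_{x'}-\tau_x\|_{x'}\le\tfrac12\|\tau_{x'}-\tau_x\|_{x'}+C\epsilon|x'-x|.$$

Fix $\epsilon$ small enough that this gives $\sup_I|\tau_{x'}-\tau_x|\le|x'-x|/2$. By subdivision, the inequality holds for all $x$ and $x'$. For every $\mu$, the map $x\mapsto x+\tau_x(\mu)$ is then an increasing bijection of $\mathbb R$. So (6) is well defined, and
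$$r^*(k,\mu)\le G(x)\iff\rho_k(\mu)\le x+\tau_x(\mu).\tag{20}$$
Since $\rho_k<\rho_{k+1}$, the function $r^*$ increases in $k$. By (14) and the uniqueness of $T_k$, it strictly decreases in $\mu$.

**Step 5: the error.** Put $e=e_{x,\tau_x}$ and $R_s=e-\tau_x$. By (20), the left side of (7) is $s(1-s)\int ge$. Equation (5) gives $\int g\tau_x=-\int(S_Mg)R_s$. Therefore $\int ge=\int(g-S_Mg)R_s$, which is (7).

For (8), we may assume $\int\phi b<\infty$. The function $\phi$ varies by a bounded factor on each $J_k$, so (13) gives $\int\phi|e_{x,0}|\le C\int\phi b$. Along the path $\theta\tau_x$, $0\le\theta\le1$, (15) and (16) give
$$\int\phi\,|e-e_{x,0}|\le\int_0^1\sum_kw_k\,\phi(T_k)|\tau_x(T_k)|\,d\theta\le C\int[\phi b]\le C\int\phi b,$$
where $w_k$ and $T_k$ depend on $\theta$. Together with $|\tau_x|\le b$, this proves (8). ∎

### B.3 Upper bounds

**Proof of Theorem 2.2.** Here $M=CL(s)$. Part 1 follows from (7) and Lemma B.1(1).

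For part 2, take $\phi=1$ in (8) and note that $\int_0^m\sigma^{-1}d\mu\le\pi\sqrt m$. Lemma B.1(2) gives
$$|U_{r^*}(s;f)-s|\le C_\alpha\|f\|_\alpha\,e^{-L(s)}L(s)^{\alpha+1}m^{-\alpha-1/2}.$$
The factor involving $s$ is bounded.

For part 3, we may assume that $m$ is large. Take $d+1=\lceil m^{1/3}\rceil$. Part 1 applies on $[s_0,1-s_0]$ for some $s_0\le2\exp(-cm^{1/3})$. Polynomial densities of degree at most $d$ span all polynomials of that degree. Hence every such polynomial $q$ and every Borel set $E\subset(s_0,1-s_0]$ satisfy
$$\int_0^1q(z)P(r^*\in E\mid\mu=mz)\,dz=|E|\int_0^1q.$$
The Taylor polynomial of $f$ at $1/2$ has uniform error $\delta\le C(2R)^{-d}$ on $[0,1]$. So $|P(r^*\in E)-|E||\le2\delta$. The two remaining tails have total probability at most $2s_0+2\delta$, which completes the proof. ∎

**Upper bounds in Theorem 2.4.** Combine (7), Lemma B.1(3), and (8) with $\phi=W_v$. By (11),
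$$|U_{r^*}(s;f)-s|\le C\,s(1-s)M^{\alpha+1}m^{-\alpha}\int_0^\infty\frac{|f^{(\alpha)}(z)|}{\sigma(mz)}\,dz.$$
For Poisson outcomes, $s(1-s)M^{\alpha+1}$ is bounded and $\sigma(mz)\ge\sqrt{mz}$.

For negative binomial outcomes, the bound is at most
$$Cs^{1-(\alpha+1)/a}m^{-\alpha-1}\int_0^\infty|f^{(\alpha)}(z)|z^{-1}dz.$$
This suffices when $\alpha+1\le a$. Otherwise use it for $s\ge s_0=m^{-a}/2$. For $s<s_0$, use $|U_{r^*}(s;f)-s|\le\max\{s_0,U_{r^*}(s_0;f)\}$. ∎

### B.4 Lower bounds

For an arbitrary residual $r$ and a level $s$, write $Q(z)=P(r\le s\mid\mu=mz)$. By monotonicity, $Q(z)=F_{k(z)}(mz)$ for a nondecreasing function $k(z)\ge-1$, where $F_\infty=1$.

**Proof of Theorem 2.3(1).** The argument is related to the use of the smallest node in Bernstein's (1937) bound for equal-weight quadrature.

Let $t=\inf\{z:r(0,mz)\le s\}$, with $t=1$ if the set is empty. Then
$$Q(z)=0\ \text{ for }z<t,\qquad Q(z)\ge(1-z)^m\ \text{ for }z>t.\tag{21}$$
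The function $1-Q(1-z)$ has the same two properties for some $t$, so we may assume $s\le1/2$. By linearity, $\int qQ=s\int q$ for all polynomials $q$ of degree at most $d$.

Taking $q=z-t$ gives $t\le1/2$. Taking $q=1$ then gives $s\ge2^{-m-1}/(m+1)$. Thus $L(s)\le Cm$, which settles all bounded $d$.

For larger $d$, define
$$q_j(z)=\Big(\frac{\sin j\vartheta}{j\sin\vartheta}\Big)^6,\qquad z=\sin^2\vartheta,\quad0\le\vartheta\le\pi/2.$$
This is a polynomial in $z$ of degree $3(j-1)$. It satisfies $0\le q_j\le\min\{1,(j^2z)^{-3}\}$, and $q_j\ge(2/\pi)^6$ on $[0,j^{-2}]$. Hence $\int q_j\ge cj^{-2}$, and the density $\bar q_j=q_j/\int q_j$ satisfies
$$\bar q_j\le A_0j^2,\qquad\int z\,\bar q_j(z)\,dz\le A_0/j^2\tag{22}$$
for an absolute $A_0\ge1$.

Take $j=\lfloor(d+2)/3\rfloor$. By (21), $0\le\int(z-t)\bar q_jQ=s\int(z-t)\bar q_j$, so $t\le A_0/j^2$. Now let $i=\lfloor j/(3A_0)\rfloor$. For large $d$ we have $8A_0/i^2\le1/2$. By (22), $\bar q_i$ puts mass at most $1/9$ below $t$ and at most $1/8$ above $8A_0/i^2$. Therefore
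$$s=\int\bar q_iQ\ge\tfrac34(1-8A_0/i^2)^m\ge\tfrac34\exp(-Cm/d^2).$$
Since $\log\{3/(4s)\}\ge cL(s)$ for $s\le1/2$, the result follows. ∎

**Proof of Theorem 2.3(3).** Let $\delta$ be the supremum in the statement. Let $q$ be a polynomial of degree at most $3j$ with $|q|\le1$ on $[0,1]$. The Bernstein–Walsh inequality bounds $|q|$ by $e^{Cj}$ on the disc of radius $R$ about $1/2$. So both $1$ and $1+ce^{-Cj}(q-\int q)$ belong to $\mathcal A(R,B)$ for small $c$. At every level, it follows that
$$\Big|\int q\,(Q-s)\Big|\le Ce^{Cj}\delta.\tag{23}$$

Choose $j\asymp m^{1/3}$ with $u=2A_0/j^2\le1/2$, and take
$$s=(1-u)^{m+1}/(2m+2)\ge\exp(-Cm^{1/3}).$$
If $t\le u$, then (21) gives $\int Q\ge2s$, so $\delta\ge s$.

If $t>u$, take $q=(z-u)q_j$. Then $\int qQ\ge0$ by (21), while $\int q\le-cj^{-4}$ by (22). Hence (23) gives $\delta\ge csj^{-4}e^{-Cj}$. In both cases $\delta\ge\exp(-Cm^{1/3})$. ∎

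**Proof of Theorem 2.3(2) and the lower bounds in Theorem 2.4.** Take $s=1/2$. Let $E=[1/4,3/4]$ for binomial outcomes and $E=[2,3]$ otherwise. Put $\sigma_m=m$ for negative binomial outcomes and $\sigma_m=\sqrt m$ otherwise.

The monotone function $\min\{k(z),\lceil12m\rceil\}$ takes at most $15m$ values. Divide $E$ into $\lceil30m\rceil$ equal intervals. The function is constant on the interiors of at least half of them. On each of these, one of three cases occurs:

- $Q$ is identically 0 or 1.
- $k(z)\ge12m$, so $Q\ge3/4$ by Markov's inequality.
- $Q(z)=F_k(mz)$ for a fixed $0\le k<N$, so $(\operatorname{logit}Q)'\le-cm/\sigma_m$ by (b).

In each case, $Q-1/2$ has constant sign and absolute value at least $c/\sigma_m$ on one of the two outer thirds of the interval. Place on that third a rescaled copy of a fixed smooth bump, with this sign and height $m^{-\alpha}$. The sum $\varphi$ of the bumps has bounded $\alpha$-Hölder norm, and
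$$\int\varphi\,(Q-1/2)\ge cm^{-\alpha}/\sigma_m.$$

Let $f_0=1$ in the binomial case. Otherwise let $f_0$ be a fixed smooth density supported in $[1,4]$ and positive on $E$. For a small constant $\eta>0$, both $f_0$ and $(f_0+\eta\varphi)/(1+\eta\int\varphi)$ belong to the class. At least one of them has error at least $cm^{-\alpha}/\sigma_m$.

It remains to prove the bound $cm^{-a}$ for negative binomial outcomes. Take $s=p_0(4m)/2\ge cm^{-a}$. If $r(0,2m)\le s$, then $Q\ge2s$ on $[2,4]$. Otherwise $Q=0$ on $[1,2]$. A fixed smooth density on the relevant interval has error at least $s$. ∎

### B.5 Proof of Theorem 3.1

Note that $m\to\infty$. Let $Z_i$ be the Pearson residual at $\beta$, and put
$$\theta_{\mathbf h}=\beta+\mathbf h/\sqrt{nm},\qquad\mathbf S_n=n^{-1/2}\sum_i\sqrt{v_i}\,\mathbf X_iZ_i.$$
The log-likelihood ratio is concave in $\mathbf h$ and equals $\mathbf h^\top\mathbf S_n-\mathbf h^\top\mathcal I\mathbf h/2+o_p(1)$ uniformly on compact sets. Therefore $\sqrt{nm}(\hat\beta-\beta)=\mathcal I^{-1}\mathbf S_n+o_p(1)$.

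Fix $\mathbf h$, and let $r_{\mathbf h}$ be the residual of one observation computed at $\theta_{\mathbf h}$. For each fixed $x$, we have $|\tau_x|\le M/\sigma\to0$ uniformly over the means in the model. Applying (20) on a finite grid of levels shows that $r^*-G(\rho_Y)\to0$ uniformly. Since $F_{Y-1}<G(\rho_Y)<F_Y$, the Berry–Esseen theorem gives $r_{\mathbf h}-\Phi(Z)\to0$ in probability. Also, $Z$ is asymptotically standard normal given $\mathbf X$. Hence
$$\sup_sP_\beta\big[1(r_{\mathbf h}\le s)\ne1\{\Phi(Z)\le s\}\big]\to0.\tag{24}$$

The likelihood ratio of $\theta_{\mathbf h}$ to $\beta$ for one observation is $1+n^{-1/2}\sqrt v\,\mathbf X^\top\mathbf hZ$, up to a remainder of order $1/n$ in $L^1$. This holds because $Z$ has uniformly bounded exponential moments. Using (24), we obtain, uniformly in $s$,
$$\sqrt n\{P_\beta(r_{\mathbf h}\le s)-P_{\theta_{\mathbf h}}(r_{\mathbf h}\le s)\}\to\mathbf u^\top\mathbf h\,\Phi'(z_s).$$
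By Theorem 2.2 or 2.4, $P_{\theta_{\mathbf h}}(r_{\mathbf h}\le s)=s+o(n^{-1/2})$ uniformly in $s$.

Both families of events in (24) are nested in $s$. The differences of their indicators therefore have uniformly bounded entropy integrals, and their variances tend to zero uniformly. Their empirical process is thus $o_p(1)$ (van der Vaart and Wellner, 1996, Section 2.11). Writing $\mathbb B_n$ for the centered empirical process of the variables $\Phi(Z_i)$, we get
$$\sup_s\big|\sqrt n\{\hat U(s;\theta_{\mathbf h})-s\}-\mathbb B_n(s)-\mathbf u^\top\mathbf h\,\Phi'(z_s)\big|=o_p(1).\tag{25}$$

Let $\mathbf e$ be the intercept direction. If $|\mathbf h'-\mathbf h|\le\delta$, then $\mathbf X^\top\mathbf h'$ lies between $\mathbf X^\top(\mathbf h-C\delta\mathbf e)$ and $\mathbf X^\top(\mathbf h+C\delta\mathbf e)$. Since $r^*$ is monotone in $\mu$, the value $\hat U(s;\theta_{\mathbf h'})$ lies between the values at these two points. A finite net, followed by $\delta\to0$, makes (25) uniform over compact sets of $\mathbf h$. We may therefore substitute $\mathbf h=\sqrt{nm}(\hat\beta-\beta)$.

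Finally, $(\mathbb B_n,\mathbf S_n)$ converges to a jointly Gaussian pair $(\mathbb B,\mathbf S)$. Here $\mathbb B$ is a Brownian bridge, $\operatorname{Var}(\mathbf S)=\mathcal I$, and $\operatorname{Cov}\{\mathbb B(s),\mathbf S\}=-\mathbf u\,\Phi'(z_s)$. The limit process is $\mathbb B(s)+\Phi'(z_s)\mathbf u^\top\mathcal I^{-1}\mathbf S$, which has the stated covariance. ∎
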